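# MiNCE: Approximate Mining of Frequent Subgraph Patterns with a Near-Optimal Number of Isomorphism Tests

Claude

*Autonomous unpublished manuscript*

"Birds of a feather flock together." — *English proverb*

## ABSTRACT

We introduce MiNCE, a sampling algorithm that approximates the frequent subgraph patterns of a vertex-labeled graph under the Minimum Node Image-based (MNI) frequency. Its predecessor MaNIACS tests the sampled vertices against every orbit of every candidate pattern. Each test is a subgraph isomorphism computation, and error $\varepsilon$ can require order $1/\varepsilon^2$ tests per orbit, however sharply the sample is analyzed. MiNCE avoids this cost by sharing work among orbits with similar image sets. For $N$ candidate orbits and image sets of VC-dimension $d$, it makes

$$\tilde O\big(N/\varepsilon+N^{1-1/d}/\varepsilon^2\big)$$

tests, with a sample of the size prescribed by the VC bound. It returns all the frequent patterns, and its error guarantee extends to the infrequent patterns that it reports. We prove that the number of tests is optimal up to logarithmic factors and the replacement of $d$ by $d-O(\log d)$. A second bound, in terms of a spanning tree of the image sets, is optimal up to logarithmic factors alone.

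**KEYWORDS:** Minimum Node Image, Query complexity, Multilevel sampling, VC-dimension

## 1 INTRODUCTION

Frequent Subgraph Pattern Mining (FSPM) asks which small connected graphs recur throughout one large graph. Under the MNI measure [5], a pattern is frequent when each of its vertices can be matched to a large fraction of the vertices of the graph.

The task is expensive for two reasons. There are exponentially many patterns, and deciding whether one vertex can play one role in one pattern is already NP-complete. We call this decision an *existence query*.

Preti, De Francisci Morales, and Riondato [22] reduce the cost by sampling. Their algorithm MaNIACS draws $s$ vertices and computes the frequency of each candidate on them. Their main theorem [22, Thm. 4.5] states that, with probability at least $1-\delta$, every frequent pattern with at most $k$ vertices is reported, with error

$$O\Big(\sqrt{(d+\ln(k/\delta))/s}\Big),$$

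where $d$ bounds an empirical VC-dimension. With $N$ roles, or *orbits*, to examine, this takes up to $Ns$ queries, which is about $Nd/\varepsilon^2$ for error $\varepsilon$.

Sharper deviation bounds can replace $d$ by a smaller quantity. They cannot remove the factor $N/\varepsilon^2$, because even one sample frequency fluctuates by order $1/\sqrt s$. Removing it requires a different estimator, which leaves most pairs of a sampled vertex and an orbit untested.

**Contributions.** We introduce MiNCE (for "MNI through Nested Class Estimation").

- MiNCE makes $\tilde O(N/\varepsilon+N^{1-1/d}/\varepsilon^2)$ queries (Thm. 4.4). When $N\ge\varepsilon^{-d}$, this is $\tilde O(1/\varepsilon)$ per orbit, a quadratic saving. Equivalently, a budget of $q$ queries per orbit yields error $\tilde O(1/q+N^{-1/(2d)}/\sqrt q)$ in place of $\sqrt{d/q}$.
- The full bound adapts to the graph. An orbit is estimated to accuracy $\varepsilon$ only if its pattern is nearly frequent and the orbit nearly attains the minimum that defines the MNI-frequency.
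- The error guarantee covers every reported pattern, whereas [22, Thm. 4.5] covers only the frequent ones. With a sample of the prescribed size, no reported pattern is more than $\varepsilon$ below the threshold.
- We prove nearly matching lower bounds for all adaptive algorithms that use existence queries (Thm. 5.3). They rest on a construction that realizes arbitrary families of nonempty sets as image sets in an unlabeled graph (Lemma 5.1).

## 2 RELATED WORK

We restrict attention to a single static graph. GraMi [12] and Minting [17] solve MNI mining problems exactly. The closest work to ours is MaNIACS [22]. Other approaches bound the sampling error through Rademacher averages, for general pattern families [20] and for subgraphs in collections of graphs [21]. These concern frequencies computed on a uniform sample, so the obstacle described above applies to them as well.

**Set systems.** Sets of low VC-dimension can be connected by a short spanning tree [6]. Such trees speed up matrix products [1, 3], after a preprocessing phase that reads the whole matrix. In our problem, reading entries is the cost to be minimized. Discrepancy methods construct subsets of about $\varepsilon^{-2d/(d+1)}$ points that approximate all the sets, where $d$ is a primal or dual shatter exponent [7, 19]. For $d\ge2$, testing every orbit on such a subset costs polynomially more than $N/\varepsilon$, even before the cost of constructing it.

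**Techniques.** MiNCE uses several known ideas.

- Duraj, Konieczny, and Potępa [9, Lemma 13] partition sets by their traces on growing random samples, and analyze the classes through nets and Sauer's lemma. They use the partitions to order the sets. We use the same partitions for estimation.
- The telescoping estimator is that of multilevel Monte Carlo [13, 15], and is related to chaining [8].
- Discarding orbits in rounds is successive elimination [11].
- Checking one sample against another goes back to the ghost sample of Vapnik and Chervonenkis [24]; see also [2].
- One of our lower bounds uses the change of measure argument from bandit theory [16].

To our knowledge, the resulting upper and lower bounds on the number of queries are new.

## 3 PRELIMINARIES

We use the setting of [22].

### 3.1 Graph theory concepts

Let $G=(V,E)$ be a simple undirected graph whose vertices carry labels from a finite set. Isomorphisms preserve labels. A *pattern* is an isomorphism class of connected labeled graphs with at most $k$ vertices. Its *orbits* are the orbits of its automorphism group on its vertices. A *parent* of a pattern is a pattern obtained from it by deleting one vertex.

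The *image set* $\mathsf Z(A)$ of an orbit $A$ of $P$ consists of the vertices of $G$ that are mapped into $A$ by some isomorphism from an induced subgraph of $G$ to $P$. The existence query $(v,A)$ asks whether $v\in\mathsf Z(A)$.

### 3.2 Frequent patterns

A *sample* is a sequence of independent uniform vertices. For a sample $X$, or for $X=V$, let $\mathsf c_X(A)$ be the fraction of the entries of $X$ that lie in $\mathsf Z(A)$. The *frequency* of $P$ on $X$ is

$$\mathsf f_X(P)=\min\{\mathsf c_X(A): A\text{ is an orbit of }P\}.$$

Given $\tau\in(0,1)$, the pattern $P$ is *frequent* if $\mathsf f_V(P)\ge\tau$. Every parent of a frequent pattern is frequent [5; 22, Fact 2]. Hoeffding's inequality, applied to each orbit, gives the following.

**Fact 1.** *For a fixed pattern $P$ and a sample $X$ of size $s$,*

$$\Pr\big(|\mathsf f_X(P)-\mathsf f_V(P)|>\eta\big)\le 2k\,e^{-2s\eta^2}.$$

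### 3.3 VC-dimension and spanning weight

The *trace* of an orbit on a sequence of vertices is the list of answers to the corresponding queries. The *VC-dimension* of a family $\mathcal A$ of orbits is the largest $d$ such that $\mathcal A$ has $2^d$ traces on some $d$ vertices. By Sauer's lemma [23], such a family has at most $(t+1)^d$ traces on any $t$ vertices.

**Theorem 3.1 ([18]).** *There is a universal constant $c$ with the following property. If $\mathcal A$ has VC-dimension at most $d$, where $d\ge1$, and $X$ is a sample of size $s$, then with probability at least $1-\phi$,*

$$\max_{A\in\mathcal A}|\mathsf c_X(A)-\mathsf c_V(A)|\le\sqrt{c\,(d+\ln(1/\phi))/s}.$$

The *distance* between orbits $A$ and $A'$ is $|\mathsf Z(A)\triangle\mathsf Z(A')|/|V|$. The *spanning weight* of $\mathcal A$ is the least total length of a tree whose nodes are orbits and include all of $\mathcal A$. This parameter tolerates noise. If $N$ orbits form $r$ clusters of diameter at most $\rho$, their spanning weight is at most $r+N\rho$, whatever their VC-dimension.

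## 4 APPROXIMATE FSPM WITH FEW QUERIES

MiNCE first uses a few vertices to group the orbits into nested classes. Coarse classes are few, so their representatives can be tested on many vertices. Fine classes are numerous, but their representatives differ little from those of the enclosing classes, so a few vertices suffice to estimate each difference. Proofs are in Appendix A.

### 4.1 Estimating many orbits together

In Alg. 1, drawing from $X$ means choosing entries of $X$ independently and uniformly. The orbits have an arbitrary fixed order.

**Algorithm 1:** `estimateOrbits`

**Input:** nonempty family $\mathcal A$, vertex sequence $X$, accuracy $\gamma\in(0,1]$, failure probability $\phi$

1. Set $J=\lceil\log_2(2/\gamma)\rceil$ and $\Lambda=\lceil\ln(4J|\mathcal A|^2/\phi)\rceil$.
2. For $1\le j\le J$, set $t_j=\Lambda2^j$ and $s_j=\lceil 32J\Lambda/(2^j\gamma^2)\rceil$.
3. Draw *pilot* vertices $u_1,\dots,u_{t_J}$ from $X$, and query every orbit of $\mathcal A$ on them.
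4. Let $\pi_j(A)$ be the first orbit of $\mathcal A$ with the same trace as $A$ on $u_1,\dots,u_{t_j}$. Let $h_j^A$ be the indicator of $\mathsf Z(\pi_j(A))$, and let $h_0^A=0$.
5. For each $j$, draw a sequence $X_j$ of $s_j$ vertices from $X$, and query the orbits in $\pi_j(\mathcal A)$ on it.
6. For each $A$, return
$$\hat{\mathsf c}(A)=\sum_{j=1}^J\frac1{s_j}\sum_{v\in X_j}\big(h_j^A(v)-h_{j-1}^A(v)\big).$$

The first orbit of a class is also first in its subclass. Hence $\pi_{j-1}(\mathcal A)\subseteq\pi_j(\mathcal A)$, and line 5 supplies all the values needed on line 6. The $j$-th term depends only on $\pi_j(A)$, so it is computed once per class. The work outside the queries is therefore linear in their number.

**Lemma 4.1.** *With probability at least $1-\phi$, every $A\in\mathcal A$ satisfies $|\hat{\mathsf c}(A)-\mathsf c_X(A)|\le\gamma$. The number of queries is always at most*

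$$\frac{4\Lambda|\mathcal A|}{\gamma}+\frac{64J\Lambda}{\gamma^2}\sum_{j=1}^J\frac{|\pi_j(\mathcal A)|}{2^j}.\tag{1}$$

The accuracy needs no assumption on the graph. The cost depends on the number of traces, which we bound next.

**Lemma 4.2.** *Let a fixed family of $N\ge1$ orbits have spanning weight $W$ and VC-dimension at most $d$, where $d\ge1$. On any $t\ge1$ vertices it has at most $2tN^{1-1/d}$ traces. If each vertex is uniform in $V$, not necessarily independently, the expected number of traces is at most $1+tW$.*

### 4.2 Pruning orbits and patterns

A rough estimate suffices for an orbit that is far from attaining the minimum, and for a pattern that is far below the threshold. Algorithm 2 discards both as the accuracy increases.

**Algorithm 2:** `refine`

**Input:** patterns $\mathcal C$, vertex sequence $X$, threshold $\theta$, parameters $\gamma$ and $\phi$

1. Set $\ell=\lfloor\log_2(1/\gamma)\rfloor+1$. Let $\mathcal A$ contain all orbits of the patterns in $\mathcal C$.
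2. For $r=1,\dots,\ell$, as long as $\mathcal C\neq\emptyset$:
   - Set $\gamma_r=2^{\ell-r}\gamma$ and $\hat{\mathsf c}\leftarrow$ `estimateOrbits`$(\mathcal A,X,\gamma_r,\phi/\ell)$.
   - For each $P\in\mathcal C$, let $g(P)$ be the minimum of $\hat{\mathsf c}$ over the orbits of $P$ in $\mathcal A$.
   - If $g(P)<\theta-\gamma_r$, remove $P$ from $\mathcal C$ and its orbits from $\mathcal A$. Otherwise, remove the orbits $A$ of $P$ with $\hat{\mathsf c}(A)>g(P)+2\gamma_r$.
3. Return $(\mathcal C,g)$.

**Lemma 4.3.** *Let $-\infty\le\theta\le1$. With probability at least $1-\phi$, the following hold.*

1. *Every input pattern with $\mathsf f_X(P)\ge\theta$ is returned.*
2. *Every returned pattern has $\mathsf f_X(P)\ge\theta-2\gamma$ and $|g(P)-\mathsf f_X(P)|\le\gamma$.*
3. *If an orbit $A$ of $P$ is estimated in round $r$, then $\mathsf c_X(A)-\mathsf f_X(P)\le8\gamma_r$ and $\mathsf f_X(P)\ge\theta-8\gamma_r$.*

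### 4.3 MiNCE, the algorithm

MaNIACS derives its error bound from the full table of answers on its sample. MiNCE does not compute that table, and uses three samples instead. The estimates come from $S$. A second sample $R$ determines how far the threshold on $S$ must be lowered, and a third sample $T$ measures the error.

**Algorithm 3:** MiNCE

**Input:** $G$, $k$, $\tau$, sample size $s$, target error $\varepsilon\in(0,1)$, failure probability $\delta\in(0,1/4]$

1. Draw independent samples $R,S,T$ of size $s$.
2. Set $\lambda=\ln(8k^2/\delta)$ and $\eta=\sqrt{\lambda/(2s)}$. Every call to `refine` uses $\gamma=\varepsilon/20$ and $\phi=\delta/(8k)$.
3. Set $\mathcal Q=\emptyset$, and let $\mathcal C_1$ contain the one-vertex patterns.
4. For each level $i=1,\dots,k$:
   - $(\mathcal B,\cdot)\leftarrow$ `refine`$(\mathcal C_i,R,\tau-\eta)$. If $\mathcal B=\emptyset$, leave the loop.
   - $(\mathcal B,g_0)\leftarrow$ `refine`$(\mathcal B,S,-\infty)$, and $\theta\leftarrow\min_{P\in\mathcal B}g_0(P)-\gamma$.
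   - $(\mathcal H_i,g)\leftarrow$ `refine`$(\mathcal C_i,S,\theta)$.
   - $(\mathcal H_i,g')\leftarrow$ `refine`$(\mathcal H_i,T,-\infty)$.
   - Set $\varepsilon_i=\eta+\gamma+\max_{P\in\mathcal H_i}|g(P)-g'(P)|$. Add $(P,g(P),\varepsilon_i)$ to $\mathcal Q$ for each $P\in\mathcal H_i$.
   - If $i<k$, let $\mathcal C_{i+1}$ contain the $(i+1)$-vertex patterns whose parents all lie in $\mathcal H_i$.
5. Return $\mathcal Q$.

To state the guarantee, define the *gap* of an orbit $A$ of $P$ as

$$\Delta(A)=\max\{\mathsf c_V(A)-\mathsf f_V(P),\ \tau-\mathsf f_V(P)\}.$$

We use the following quantities, none of which is random or computed by the algorithm.

- $\mathcal O_i$ is the set of orbits of the $i$-vertex patterns whose parents all have frequency at least $\tau-\varepsilon$ on $V$.
- $\mathcal O_i(x)=\{A\in\mathcal O_i:\Delta(A)\le x\}$. Its size is $N_i(x)$ and its spanning weight is $W_i(x)$.
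- $d_i(x)$ is the VC-dimension of the orbits of the $i$-vertex patterns with $\mathsf f_V(P)\ge\tau-x$, or $1$ if that dimension is smaller.

The notation $\tilde O$ hides a fixed polynomial in $\log(k|\mathcal O_i|/(\varepsilon\delta))$.

**Theorem 4.4.** *For every $s$, with probability at least $1-\delta$:*

*(a) $\mathcal Q$ contains a triplet for every frequent pattern, and every triplet $(P,g(P),\varepsilon_P)\in\mathcal Q$ satisfies $|g(P)-\mathsf f_V(P)|\le\varepsilon_P$.*

*Moreover, there is a universal constant $K$ such that, if*

$$s\ge K\,\frac{d_i(x)+\lambda}{x^2}\qquad\text{for all }i\le k\text{ and }x\ge\varepsilon,\tag{2}$$

*then (a), (b) and (c) hold on an event $\mathcal E$ of probability at least $1-2\delta$, and (d) holds for this event:*

*(b) Every triplet in $\mathcal Q$ has $\varepsilon_P\le\varepsilon$ and $\mathsf f_V(P)\ge\tau-\varepsilon$.*

*(c) The number of existence queries at level $i$ is*

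$$\tilde O\left(\sup_{x\ge\varepsilon}\left\{\frac{N_i(x)}{x}+\frac{N_i(x)^{1-1/d_i(x)}}{x^2}\right\}\right).$$

*(d) Conditioned on $\mathcal E$, the expected number of queries at level $i$ is*

$$\tilde O\left(\sup_{x\ge\varepsilon}\left\{\frac{N_i(x)}{x}+\frac{1+W_i(x)}{x^2}\right\}\right).$$

Ignoring the gaps gives a simpler form.

**Corollary 4.5.** *Suppose that the orbits at each level have VC-dimension at most $d$, where $d\ge1$. Then (2) holds for some $s=O((d+\ln(k/\delta))/\varepsilon^2)$. If $\mathcal O_i$ has size $N$ and spanning weight $W$, the bounds in (c) and (d) are at most*

$$\tilde O\big(N/\varepsilon+N^{1-1/d}/\varepsilon^2\big)\quad\text{and}\quad\tilde O\big(N/\varepsilon+(1+W)/\varepsilon^2\big).$$

Condition (2) is the counterpart on $V$ of the sample-dependent pruning loop of MaNIACS: patterns far below the threshold weigh less in the sample size. If answers are cached, MiNCE also never makes more than $3s$ distinct queries per candidate orbit, regardless of the logarithmic factors.

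## 5 LOWER BOUNDS

We now show that MaNIACS can be quadratically more expensive per orbit than MiNCE, and that no algorithm based on existence queries improves much on Corol. 4.5. In this section all graphs are unlabeled, and $N$ is the total number of orbits of the $k$-vertex patterns.

**Prescribing the image sets.** Call a pattern *linked* if any two of its edges are joined by a sequence of edges in which consecutive edges lie in a common triangle. Call the orbits of the linked $k$-vertex patterns *free*, and let $M$ be their number.

**Lemma 5.1.** *Let $k\ge3$ and $n\ge1$. There is a finite set $\Omega$, depending only on $k$ and $n$, with the following property. For every assignment of nonempty sets $Y_A\subseteq[n]$ to the free orbits, some graph on $V=[n]\times\Omega$ has $\mathsf Z(A)=Y_A\times\Omega$ for each free orbit, and $\mathsf Z(A)=V$ for every other orbit of a pattern with at most $k$ vertices.*

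**Lemma 5.2.** *As $k\to\infty$, we have $M=(1-o(1))N$ and $\log_2N=(1+o(1))k^2/2$.*

Each lower level has at most $N$ orbits, because attaching a new leaf to a distinguished vertex, and distinguishing the leaf instead, is injective. By Lemma 5.2, summing our upper bounds over the levels thus costs only a factor $k=O(\sqrt{\log N})$.

**Comparison with MaNIACS.** Let $\tau=1/2$ and $1/N\le\varepsilon\le1/10$. Take $n=4M$, and assign $\{1,\dots,2M+j\}$ to the $j$-th free orbit. All patterns are frequent. The image sets form a chain, so $d=1$ and MiNCE makes $\tilde O(N/\varepsilon)$ queries.

The sample frequency of a linked $k$-vertex pattern is now the sample mean of a single indicator with expectation in $[1/2,3/4]$. It needs $s=\Omega(1/\varepsilon^2)$ to be accurate within $\varepsilon$ with probability $2/3$. MaNIACS spends one query on each sampled member of each image set. It therefore makes $\Omega(N/\varepsilon^2)$ queries, whichever deviation bound it uses.

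**Arbitrary algorithms.** Call a randomized algorithm a *$q$-query miner* for a class of graphs if it knows $V$, accesses $G$ only through at most $q$ adaptive existence queries, and, on each graph of the class, reports all frequent patterns with error at most $\varepsilon$ with probability at least $2/3$.

**Theorem 5.3.** *Let $k$ be sufficiently large, $\tau=1/2$, and $1/N\le\varepsilon\le1/10$. The following hold with universal implied constants.*

*(a) Let $1\le w\le N$. A $q$-query miner for the graphs whose orbits have spanning weight at most $w$ has*

$$q=\Omega\big(N/\varepsilon+w/\varepsilon^2\big).$$

*(b) Let $a,d$ be positive integers with $a+\log_2(4a(a+1))\le d$. A $q$-query miner for the graphs whose orbits have VC-dimension at most $d$ has*

$$q=\Omega\big(N/\varepsilon+N^{1-1/a}/\varepsilon^2\big).$$

Part (a) matches Corol. 4.5 up to logarithmic factors, since Markov's inequality turns the expected cost into a fixed budget. In part (b), one can take $a=d-O(\log d)$.

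## 6 CONCLUSIONS

MiNCE strengthens the guarantee of MaNIACS and reduces the cost of obtaining it from about $Nd/\varepsilon^2$ existence queries to $\tilde O(N/\varepsilon+N^{1-1/d}/\varepsilon^2)$. The saving requires structure in the image sets, as Thm. 5.3(a) with $w=N$ shows.

Our results are asymptotic: we have not optimized the constants or run experiments. The lower bounds use very large graphs and do not cover algorithms that read adjacency lists directly. The exact exponent in terms of the VC-dimension, between $1-1/(d-O(\log d))$ and $1-1/d$, remains open.

## A SUPPLEMENTARY MATERIAL

### A.1 Missing proofs for Section 4

**Proof of Lemma 4.1.** Note that $2/\gamma\le2^J<4/\gamma$. Let $D(A,A')$ be the fraction of the entries of $X$ in $\mathsf Z(A)\triangle\mathsf Z(A')$.

Two orbits with $D(A,A')>2^{-j}$ have the same trace on $u_1,\dots,u_{t_j}$ with probability at most $e^{-\Lambda}$. Take a union bound over pairs and over $j$. With probability at least $1-\phi/4$, for every $j$, any two orbits with the same trace on the first $t_j$ pilot vertices have $D\le2^{-j}$. Fix a pilot sequence with this property.

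The expectation of $\hat{\mathsf c}(A)$ telescopes to $\mathsf c_X(\pi_J(A))$, which is within $2^{-J}\le\gamma/2$ of $\mathsf c_X(A)$.

For $j\ge2$, the orbits $\pi_j(A)$ and $\pi_{j-1}(A)$ agree on the first $t_{j-1}$ pilot vertices. So $h_j^A-h_{j-1}^A$ has second moment at most $2^{1-j}$ on a random entry of $X$. For $j=1$ this bound is trivial. Thus $\hat{\mathsf c}(A)-\mathbb E\hat{\mathsf c}(A)$ is a sum of independent centered terms, with total variance $\sigma^2$ and absolute values at most $b$, where

$$\sigma^2\le\sum_{j=1}^J\frac{2^{1-j}}{s_j}\le\frac{\gamma^2}{16\Lambda},\qquad b=\frac2{s_J}\le\frac{\gamma}{4\Lambda}.$$

Bernstein's inequality [4] bounds the probability of a deviation larger than $z$ by $2\exp(-z^2/(2\sigma^2+2bz/3))$. For $z=\gamma/2$ this is at most $2e^{-6\Lambda/5}$. The sum over $\mathcal A$ is at most $\phi/2$, which proves the accuracy claim.

Line 3 makes $|\mathcal A|t_J\le4\Lambda|\mathcal A|/\gamma$ queries, and line 5 makes $\sum_j|\pi_j(\mathcal A)|s_j$. The quantity rounded up in $s_j$ is at least $1$, so $s_j\le64J\Lambda/(2^j\gamma^2)$. This gives (1). □

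**Proof of Lemma 4.2.** By Sauer's lemma, the number of traces is at most

$$\min\{N,(t+1)^d\}\le N^{1-1/d}(t+1)\le2tN^{1-1/d}.$$

For the second claim, take a tree of length $W$ containing the family. Delete every edge whose endpoints have different traces. An edge of length $\rho$ is deleted with probability at most $t\rho$. The expected number of components is therefore at most $1+tW$, and each component has a single trace. □

**Proof of Lemma 4.3.** Each round uses fresh randomness. By Lemma 4.1, with probability at least $1-\phi$, all estimates in every round $r$ are within $\gamma_r$. Assume this.

Let $A^*$ attain $\mathsf f_X(P)$. If $A^*$ is present at the start of round $r$, then $|g(P)-\mathsf f_X(P)|\le\gamma_r$, and

$$\hat{\mathsf c}(A^*)\le\mathsf f_X(P)+\gamma_r\le g(P)+2\gamma_r.$$

So $A^*$ remains as long as $P$ does. A pattern with $\mathsf f_X(P)\ge\theta$ has $g(P)\ge\theta-\gamma_r$ in every round, which proves claim 1.

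If an orbit $A$ of $P$ survives round $r$, then $\mathsf f_X(P)\ge\theta-2\gamma_r$ and

$$\mathsf c_X(A)\le g(P)+3\gamma_r\le\mathsf f_X(P)+4\gamma_r.$$

Taking $r=\ell$ gives claim 2. Since $\gamma_r=2\gamma_{r+1}$, we also get claim 3 for every round after the first. In the first round it holds because $8\gamma_1>1$. □

**Proof of Thm. 4.4.** There are at most $4k$ calls to `refine`. With probability at least $1-\delta/2$, all orbit estimates in these calls have their prescribed accuracy. The conclusions of Lemma 4.3 then hold for every call; in particular, the threshold $\theta$ of the third call is at most $1$.

*Part (a).* We define two patterns at each level, breaking ties by a fixed order and omitting a pattern when its defining set is empty.

- $P_i^\circ$ minimizes $\mathsf f_S$ among the frequent $i$-vertex patterns. It depends only on $S$, so it is independent of $R$.
- $P_i^*$ maximizes $|g(P)-\mathsf f_V(P)|$ over $\mathcal H_i$. The calls on $T$ influence neither $\mathcal H_i$ nor $g$ at any level, so $P_i^*$ is independent of $T$.

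By Fact 1, except with probability $4k^2e^{-\lambda}=\delta/2$, for all $i$,

$$\mathsf f_R(P_i^\circ)\ge\tau-\eta\qquad\text{and}\qquad|\mathsf f_T(P_i^*)-\mathsf f_V(P_i^*)|\le\eta.$$

Assume these inequalities and the accuracy of all calls.

Suppose that $\mathcal C_i$ contains all the frequent $i$-vertex patterns, as it does for $i=1$. If there are none, there are no larger frequent patterns either, because every pattern with at least two vertices has a parent. Otherwise $P_i^\circ\in\mathcal B$, so the loop continues, and every frequent $i$-vertex pattern $P$ satisfies

$$\theta\le g_0(P_i^\circ)-\gamma\le\mathsf f_S(P_i^\circ)\le\mathsf f_S(P).$$

All these patterns enter $\mathcal H_i$. Hence $\mathcal C_{i+1}$ contains all the frequent patterns of the next size. By induction, every frequent pattern is reported.

For every $P\in\mathcal H_i$,

$$|g(P)-\mathsf f_V(P)|\le|g(P_i^*)-\mathsf f_V(P_i^*)|\le|g(P_i^*)-g'(P_i^*)|+\gamma+\eta\le\varepsilon_i.$$

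This proves (a).

*The event $\mathcal E$.* Assume (2) with $K=\max\{200,3200c\}$. Then $\eta\le\varepsilon/20=\gamma$.

For $j\ge0$, let $x_j=2^j\varepsilon$. Condition (2) at $x_j$ and at $\varepsilon$ shows that $d_i(x_j)$ and $4^j\lambda$ are each at most $sx_j^2/K$. Apply Thm. 3.1 with failure probability $e^{-4^j\lambda}$. On a given sample, all orbits of the $i$-vertex patterns with $\mathsf f_V(P)\ge\tau-x_j$ then have error at most $x_j\sqrt{2c/K}\le x_j/40$. Over three samples, $k$ levels and all $j$, the failure probabilities sum to at most $6ke^{-\lambda}\le\delta$.

Let $\mathcal E$ be the event that these bounds and the assumptions of part (a) all hold. Its probability is at least $1-2\delta$.

Put $y(P)=\max\{\varepsilon,\tau-\mathsf f_V(P)\}$. Some $x_j$ lies in $[y(P),2y(P)]$. So on $\mathcal E$, for every $X\in\{R,S,T\}$ and every orbit $A$ of every pattern $P$,

$$|\mathsf c_X(A)-\mathsf c_V(A)|\le y(P)/20,\qquad|\mathsf f_X(P)-\mathsf f_V(P)|\le y(P)/20.\tag{3}$$

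If $y(P)>\varepsilon$, then (3) gives $\mathsf f_X(P)\le\tau-19y(P)/20$. Since $\varepsilon=20\gamma$, for every $z\ge\gamma$ we obtain

$$\mathsf f_X(P)\ge\tau-19z\quad\Longrightarrow\quad y(P)\le20z.\tag{4}$$

*Part (b).* A pattern in $\mathcal B$ has $\mathsf f_R(P)\ge\tau-3\gamma$. By (4) and (3), its error on each sample is at most $\gamma$. Thus $\mathsf f_S(P)\ge\tau-5\gamma$, and consequently $\theta\ge\tau-7\gamma$.

A pattern in $\mathcal H_i$ therefore has $\mathsf f_S(P)\ge\tau-9\gamma$. Its error on each sample is again at most $\gamma$. It follows that

$$\mathsf f_V(P)\ge\tau-10\gamma,\qquad\mathsf f_T(P)\ge\tau-11\gamma,\qquad|g(P)-g'(P)|\le4\gamma.$$

Hence $\varepsilon_i\le6\gamma$, which proves (b). It also follows that all candidate orbits at level $i$ lie in $\mathcal O_i$.

*Part (c).* Let an orbit $A$ of $P$ be estimated in round $r$ of a call on $X$ at level $i$. In the first and third calls, the threshold is at least $\tau-7\gamma$, so Lemma 4.3 gives $\mathsf f_X(P)\ge\tau-15\gamma_r$. In the second and fourth calls, the proof of (b) gives $\mathsf f_X(P)\ge\tau-11\gamma$.

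In all cases, (4) yields $y(P)\le20\gamma_r$. Then (3) and Lemma 4.3 give $\mathsf c_V(A)-\mathsf f_V(P)\le10\gamma_r$. So the family estimated in this round is contained in $\mathcal O_i(x)$, where $x=20\gamma_r\ge\varepsilon$.

The family $\mathcal O_i(x)$ has VC-dimension at most $d_i(x)$. By (1) and Lemma 4.2, the round makes at most

$$\frac{4\Lambda N_i(x)}{\gamma_r}+\frac{128J^2\Lambda^2N_i(x)^{1-1/d_i(x)}}{\gamma_r^2}$$

queries. Each level has at most $4\ell=O(\log(2/\varepsilon))$ rounds, which proves (c).

*Part (d).* Fix a level, a call and a round, and put $x=20\gamma_r$. Regard the pilot vertices as a prefix of an infinite sequence of random entries of $X$, drawn in advance. Each entry is unconditionally uniform in $V$.

Let $\Lambda^*$ be the value of $\Lambda$ for a family of size $|\mathcal O_i|$. Let $m_j$ count the traces of the fixed family $\mathcal O_i(x)$ on the first $\Lambda^*2^j$ entries. Lemma 4.2 gives

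$$\mathbb E\,m_j\le1+\Lambda^*2^jW_i(x).$$

On $\mathcal E$, we have $\Lambda\le\Lambda^*$ and $|\pi_j(\mathcal A)|\le m_j$. Since $\Pr(\mathcal E)\ge1/2$, conditioning on $\mathcal E$ at most doubles the expectation of $m_j$. Substituting in (1) and summing over the rounds proves (d). □

### A.2 Missing proofs for Section 5

**Proof of Lemma 5.1.** Set $Y_A=[n]$ for the orbits that are not free. Represent each $k$-vertex pattern on the vertex set $\mathbb Z_k$.

Let $I$ be the set of triples $(P,y,z)$, where $P$ is a $k$-vertex pattern, $y\in[n]^{\mathbb Z_k}$, and $z\in\mathbb Z_k$. Call a triple *admissible* if $y_u\in Y_A$ whenever $u$ lies in the orbit $A$ of $P$. Let $\Omega=\mathbb Z_k^I$. A *line* in direction $\iota\in I$ is a set of $k$ points of $\Omega$ that agree outside coordinate $\iota$. The sum $\sigma(\omega)\in\mathbb Z_k$ of the coordinates of $\omega$ takes each value exactly once on every line.

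For each admissible $\iota=(P,y,z)$ and each line in direction $\iota$, place one copy of $P$ in $[n]\times\Omega$. The copy sends $u$ to $(y_u,\omega)$, where $\omega$ is the point of the line with $\sigma(\omega)=u+z$. Let the edges of $G$ be those of all these copies.

Two distinct points of $\Omega$ lie on at most one line, and each line carries at most one copy. So every edge belongs to exactly one copy, and every copy is induced.

A triangle of $G$ projects to three points of $\Omega$ that pairwise differ in exactly one coordinate. Such points lie on one line, so the three edges belong to one copy. Consequently, an induced occurrence of a linked $k$-vertex pattern $P$ has all its edges in one copy. Both have $k$ vertices, so they coincide. Any isomorphism from this copy to $P$ differs from the defining one by an automorphism. Admissibility now gives $\mathsf Z(A)\subseteq Y_A\times\Omega$ for every free orbit $A$.

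Conversely, let $A$ be an orbit of any $k$-vertex pattern $P$, let $u\in A$, and let $(b,\omega)\in Y_A\times\Omega$. Put $z=\sigma(\omega)-u$. Since all assigned sets are nonempty, there is an admissible triple $(P,y,z)$ with $y_u=b$. The copy on the line through $\omega$ in this direction sends $u$ to $(b,\omega)$. Hence $\mathsf Z(A)\supseteq Y_A\times\Omega$.

Finally, a smaller pattern becomes a $k$-vertex pattern when a pendant path is attached. That pattern has at least two edges, one of which is in no triangle, so it is not linked. All its image sets equal $V$, and hence so do those of the smaller pattern. □

**Proof of Lemma 5.2.** In a uniformly random graph on $[k]$, every three vertices have a common neighbor, except with probability at most $\binom k3(7/8)^{k-3}=o(1)$. A graph with this property is connected. It is also linked: given edges $uv$ and $uw$, a common neighbor $z$ of $u,v,w$ provides the sequence $uv,uz,uw$.

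Orbits correspond to isomorphism classes of connected graphs with a distinguished vertex. Each class has at most $k!$ representatives on $[k]$. Therefore

$$M\ge(1-o(1))\,k\,2^{\binom k2}/k!.$$

The number of isomorphism classes of $k$-vertex graphs is $(1+o(1))2^{\binom k2}/k!$ [14, Ch. 9]; see also [10]. Each has at most $k$ orbits. Since $M\le N$, both claims follow. □

**Proof of Thm. 5.3.** We use the graphs of Lemma 5.1, and take $k$ large enough that $M\ge N/2$. Describe the sets $Y_A$ by an $M\times n$ Boolean matrix. The vertex set does not depend on this matrix. Each existence query either reads one entry or has a known answer.

*The term $N/\varepsilon$.* Let $n=\lfloor1/(3\varepsilon)\rfloor\ge3$. Consider the all-ones matrix and the matrices with exactly one zero. Their graphs have spanning weight and VC-dimension at most $1$, and all their patterns are frequent.

On the all-ones matrix, some entry is read with probability at most $q/(Mn)$. Setting it to zero lowers the frequency of one pattern from $1$ to at most $1-3\varepsilon$. The event that this pattern is reported with estimate at least $1-\varepsilon$ has probability at least $2/3$ before the change, and at most $1/3$ after it. With the same random choices, the two runs coincide unless the entry is read. Hence $q\ge Mn/3=\Omega(N/\varepsilon)$.

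*The second term.* Put $\rho=w/(8N)$ in case (a), and $\rho=N^{-1/a}/8$ in case (b). We must show that $q=\Omega(N\rho/\varepsilon^2)$. If $\rho<4\varepsilon$, this follows from the first term, so assume $\rho\ge4\varepsilon$.

Let $n=N^3$. Under the distribution $\mathcal D_0$, each entry is zero independently with probability $\rho$. The distribution $\mathcal D_A$ is the same, except that row $A$ uses probability $\rho+4\varepsilon\le2\rho\le1/4$.

We first check that, under each of these distributions, the matrix defines a graph of the required class with probability $1-o(1)$. By Hoeffding's inequality, except with probability at most $2Ne^{-N/2}$, the fraction of zeros in every row is within $\varepsilon/2$ of its mean. This fraction is then at most $3\rho\le3/8$. So all sets $Y_A$ are nonempty and all patterns are frequent.

In case (a), the star centered at an orbit with image set $V$ then has length at most $3\rho N\le w$.

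In case (b), suppose that all $2^{d+1}$ traces occur on some $d+1$ vertices. These vertices belong to distinct columns. Any $a+1$ of them are avoided by at least $2^{d-a}\ge t$ different image sets, where $t=4a(a+1)$. Thus the matrix has an all-zero submatrix with $t$ rows and $a+1$ columns. The probability of this is at most

$$n^{a+1}N^t(2\rho)^{(a+1)t}\le N^{3(a+1)-t/a}=N^{-(a+1)}.$$

Now run the miner with answers taken from the matrix, stopping it after $q$ queries on exceptional matrices. Under $\mathcal D_0$, some row $A$ has at most $q/M$ entries read in expectation. Let $P$ be its pattern. With probability $1-o(1)$,

$$\mathsf f_V(P)\ge1-\rho-\varepsilon/2\ \text{ under }\mathcal D_0,\qquad\mathsf f_V(P)\le1-\rho-7\varepsilon/2\ \text{ under }\mathcal D_A.$$

The event that $P$ is reported with estimate at least $1-\rho-2\varepsilon$ therefore has probability at least $2/3-o(1)$ under $\mathcal D_0$, and at most $1/3+o(1)$ under $\mathcal D_A$. For large $k$, the two distributions of the run have total variation distance at least $1/4$. By Pinsker's inequality [4], their Kullback–Leibler divergence is at least $1/8$.

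By the chain rule, only the first reading of each entry of row $A$ contributes to this divergence. The divergence of a Bernoulli law of parameter $p$ from one of parameter $p'$ is at most $(p-p')^2/(p'(1-p'))$. Hence

$$\frac18\le\frac qM\cdot\frac{16\varepsilon^2}{(\rho+4\varepsilon)(1-\rho-4\varepsilon)}\le\frac{22\,q\,\varepsilon^2}{M\rho}.$$

This gives $q=\Omega(N\rho/\varepsilon^2)$, as required. □
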